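# Synthetic Difference In Differences Without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Synthetic Difference In Differences (SDID) when the untreated outcomes form an arbitrary bounded $N\times T$ array. The treated unit and the adoption date are drawn independently from unknown distributions, which may depend on the outcomes and are spread over at least $k$ units and $\ell$ periods. We construct an estimator whose mean squared error exceeds that of the best unit and time weights, chosen with hindsight, by at most a constant times $\sqrt{\log N/\ell+\log T/k}$. This rate is minimax, and it is unchanged if the benchmark also includes a factor model of fixed rank. The estimator takes exponential time, and we give a polynomial-time rule for penalized weights. Under uniform assignment, the minimax excess error relative to the best rank-$r$ factor model is of order $r/N+r\log(eT/r)/T$, and a closed-form synthetic control attains it on every panel.

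## 1 Introduction

The Synthetic Difference In Differences (SDID) estimator of Arkhangelsky, Athey, Hirshberg, Imbens, and Wager [2019] adds time weights to the unit weights of the Synthetic Control (SC) method [Abadie, Diamond, and Hainmueller, 2010]. Its authors motivate it with two ideas. First, an estimator should succeed if either a simple outcome model or a good set of weights is available. Second, the model should only have to hold on a *synthetic panel* of relevant units and periods. Their theorems develop these ideas for a structured signal plus noise that is independent across units. Their placebo study needs no such model, since it simply records how well each method predicts hidden cells of a real panel.

This paper shows that both ideas can be made precise for the placebo criterion itself, with no model for the outcomes. Let $Y$ be the matrix of untreated outcomes. An imputation $\hat Y_{it}$ may use all periods before $t$ and all other units in period $t$. Its error on the synthetic panel with unit probabilities $p$ and time probabilities $q$ is

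$$
\mathcal R_{p,q}(\hat Y)=\sum_{i=1}^N\sum_{t=1}^T p_iq_t\,(Y_{it}-\hat Y_{it})^2. \tag{1.1}
$$

We compare it with an oracle that sees $Y$, $p$ and $q$. The oracle picks donor weights $\Omega_{i\cdot}$ for each unit and time weights $\Lambda_{t\cdot}$ for each period, and uses the SDID formula

$$
\sum_{j\ne i}\Omega_{ij}Y_{jt}+\sum_{s<t}\Lambda_{ts}Y_{is}-\sum_{j\ne i}\sum_{s<t}\Omega_{ij}\Lambda_{ts}Y_{js}. \tag{1.2}
$$

Our main result is that one rule, which knows neither $p$ nor $q$, competes with this oracle on every bounded panel and every sufficiently large synthetic panel at once. We determine the order of the smallest possible excess error, or regret. Ignorance of $p$ and $q$ does not affect that order.

Most theory for SC and SDID rests on an outcome model [e.g., Amjad, Shah, and Shen, 2018, Hirshberg, 2021, Imbens and Viviano, 2023]. The closest exception is Chen [2023], who recognized SC as an online learning algorithm; see also Viviano and Bradic [2023] and, for the design-based view, Bottmer, Imbens, Spiess, and Warnick [2024]. For a given unit and a uniformly drawn date, Chen bounds the average regret against the best unit weights by $O(N\log T/T)$ when $T>N$. Standard exponential weighting gives $O(\sqrt{\log N/T})$ for the same benchmark. That benchmark has no freely chosen period-specific time weights. Moreover, when the distribution of the date is unknown, Chen's bound multiplies the oracle's error by an overlap constant. Our benchmark includes both sets of weights, and the leading constant is one.

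The result does not follow directly from online learning, because each outcome is both a target and a regressor for other units in the same period. A learner that updates cell by cell reads outcomes it has yet to predict. A learner that updates only between periods cannot learn period-specific weights. We resolve this by hiding a small random fraction of the units and using a stable update.

Our second result concerns factor models. For square panels of side $n$, the efficient matrix prediction method of Hazan, Kale, and Shalev-Shwartz [2012] gives average regret $O(\sqrt{r\log n/n})$ against bounded rank-$r$ matrices. Online principal components also has square-root regret [Warmuth and Kuzmin, 2008, Nie, Kotłowski, and Warmuth, 2016]. We obtain $O(r\log n/n)$ with one eigendecomposition per period, and we find the exact minimax order for all $N$, $T$ and $r$. Up to a logarithm, this is the rate expected when the factor model is correct.

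## 2 Synthetic Panels Without a Model

Write $y_t$ for column $t$ of $Y$ and $e_i$ for a coordinate vector. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Assumption 1.** *We have $N,T\ge 8$, and $Y\in[-1,1]^{N\times T}$ is arbitrary.*

A *rule* computes each $\hat Y_{it}$ from

$$
\mathcal I_{it}=(y_1,\dots,y_{t-1},(Y_{jt})_{j\neq i}).
$$

Suppose a single unit $I$ is treated from period $S$ on, without anticipation or spillovers. We estimate the period-$S$ effect by the observed outcome minus $\hat Y_{IS}$. The estimation error is then $Y_{IS}-\hat Y_{IS}$, whatever the effect may be.

**Assumption 2.** *Given $Y$, the unit $I\sim p$ and the date $S\sim q$ are independent. The distributions $p,q$ are unknown and may depend on $Y$. They satisfy $\max_i p_i\le 1/k$ and $\max_t q_t\le1/\ell$ for known integers $1\le k\le N$ and $1\le \ell\le T$.*

Under this assumption, (1.1) is the mean squared error of the estimated effect. Most units and dates may have probability zero. Independence holds, for example, for the first adopter and the first adoption time under proportional hazards with unobserved unit effects; compare Shaikh and Toulis [2021], who use observed covariates.

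### 2.1 Oracle Weights

Let $\Omega$ be $N\times N$ with zero diagonal, and let $\Lambda$ be $T\times T$ and strictly lower triangular. We require every row of each matrix to have $\ell_1$ norm at most one, which allows all simplex weights. Let $L\in[-1,1]^{N\times T}$ have rank at most $r$. The oracle class $\mathcal G_r(Y)$ consists of the matrices

$$
G=Y-(I-\Omega)(Y-L)(I-\Lambda)'=\Omega Y+(I-\Omega)Y\Lambda'+M. \tag{2.1}
$$

Here $I$ is an identity matrix, and $M=(I-\Omega)L(I-\Lambda)'$ has rank at most $r$ and entries in $[-4,4]$.

Taking $L=0$ gives (1.2). Uniform weights then give difference in differences, and $\Lambda=0$ gives SC. Taking $\Omega=\Lambda=0$ gives a factor model. In general, (2.1) applies SDID to the residuals from a factor model.

## 3 Panel Estimators as Online Learning Methods

### 3.1 Separate Fitting Does Not Reach the Oracle

SDID fits its two sets of weights by separate least squares problems. The resulting pair need not be jointly optimal, even with unlimited data.

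To see this, group the units into pairs and the periods into consecutive pairs. Let $Y_{it}$ be the average of two independent random signs, one specific to the cell and one shared by its $2\times2$ block. In a large panel, the population least squares weights put $1/2$ on the partner unit and, in even periods, $1/2$ on the preceding period. The remaining weight is spread thinly. The limiting mean squared error of (1.2) in even periods is $13/32$, while the unit weights alone give $12/32$. The rule below therefore updates all weights from one common residual.

### 3.2 A Jointly Weighted Rule

Put

$$
\rho=(1+r)\Big(\frac{\log N}{\ell}+\frac{\log T}{k}\Big),\qquad \beta=\sqrt\rho,\qquad K=\lceil1/\beta\rceil .
$$

If $\rho\ge1$, the rule is $\hat Y=0$. Otherwise it has two steps.

**Step 1: a learner for each subpanel.** Fix a set $U$ of $k$ units and a set $V$ of $\ell$ periods. Let

$$
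\mathcal A_i=\{0,\pm e_j:j\ne i\}\subset\mathbb R^N,\qquad \mathcal B_t=\{0,\pm e_s:s<t\}\subset\mathbb R^T,
$$

and let $\mathcal M$ be the finite set of matrices from Lemma 5 in the appendix. A *match* $v$ specifies $a_i\in\mathcal A_i$ for each $i\in U$, $b_t\in\mathcal B_t$ for each $t\in V$, and $\tilde M\in\mathcal M$. It proposes the correction

$$
f^v_{it}=(e_i-a_i)'Yb_t+\tilde M_{it},
$$

which uses only periods before $t$.

The learner maintains a distribution $\pi^-$ over matches. For each $i\in U$ it also maintains a distribution over $\mathcal A_i$, whose mean we call $A_i$. All of these start uniform. In period $t\in V$, define for $x\in[-1,1]^N$

$$
\varepsilon_i(\pi;x)=x_i-A_i'x-\sum_v\pi_vf^v_{it},\qquad
J_t(\pi;x)=\frac12\sum_{i\in U}\varepsilon_i(\pi;x)^2+\frac1\beta \mathrm{KL}(\pi\Vert\pi^-).
$$

Let $\pi(x)$ minimize $J_t(\cdot\,;x)$. For a set $Z$ of hidden units, let $y_t^Z$ be $y_t$ with the entries in $Z$ set to zero. The learner's prediction is

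$$
P_{it}(Z)=A_i'y_t^Z+\sum_v\pi_v(y_t^Z)f^v_{it}. \tag{3.1}
$$

After period $t$, the learner computes $\varepsilon_{it}=\varepsilon_i(\pi(y_t);y_t)$ and replaces $\pi^-$ by $\pi(y_t)$. It also multiplies the probability of each $a\in\mathcal A_i$ by $\exp(\beta\varepsilon_{it}a'y_t)$ and renormalizes. These updates do not depend on $Z$.

**Step 2: aggregation over subpanels.** Assign the units independently and uniformly to $K$ folds. Within each fold $Z$, visit the cells in order of period and then of unit.

At cell $(i,t)$, average $\operatorname{clip}P_{it}(Z)$ over all pairs $(U,V)$ with $(i,t)\in U\times V$. Give each pair weight proportional to $\exp(\Delta/8)$. Here $\Delta$ is the squared error of this average minus that of the pair's clipped prediction, summed over the fold's earlier cells in $U\times V$. Finally, let $\hat Y_{it}$ be the expectation of the average over the random folds.

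This is a deterministic rule. Within a fold, the period-$t$ predictions (3.1) use none of that fold's period-$t$ outcomes, and the aggregation weights use only earlier cells. Thus $\hat Y_{it}$ depends only on $\mathcal I_{it}$.

### 3.3 A Spectral Synthetic Control

A much simpler rule suffices for factor models. Let

$$
u(z)=\log(1+e^z),\qquad \varphi(z)=\frac{u(z)}{1+u(z)},
$$

and apply functions to symmetric matrices through their eigenvalues. For $\mu\ge0$, set

$$
\Phi_t=\varphi\Big(\frac{\sum_{s<t}y_sy_s'-4tI}{6N}-\mu I\Big),\qquad
\hat Y^{\rm sp}_{it}=\operatorname{clip}\sum_{j\ne i}(\Phi_t)_{ij}Y_{jt}. \tag{3.2}
$$

The donor weights are the off-diagonal entries of a smoothed projection onto the leading principal components. The term $-4tI$ pays for deleting the diagonal.

## 4 Formal Results

Assumption 1 is maintained throughout, and $c,C$ denote positive universal constants.

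### 4.1 Oracle Weights on Every Synthetic Panel

**Theorem 1.** *Fix $k,\ell$ and $r\ge0$.*

*(a) For every $Y$, and all $p,q$ satisfying Assumption 2, the rule of Section 3.2 satisfies*

$$
\mathcal R_{p,q}(\hat Y)\le\min_{G\in\mathcal G_r(Y)}\mathcal R_{p,q}(G)+C\sqrt{(1+r)\Big(\frac{\log N}{\ell}+\frac{\log T}{k}\Big)}.
$$

*(b) There are $p,q$ satisfying Assumption 2 such that, for every rule, some $Y$ has*

$$
\mathcal R_{p,q}(\hat Y)\ge\min_{G\in\mathcal G_0(Y)}\mathcal R_{p,q}(G)+c\min\Big\{1,\sqrt{\frac{\log N}{\ell}+\frac{\log T}{k}}\Big\}.
$$

*(c) If the oracle is restricted to $\Omega=\Lambda=0$, there is a rule for which the remainder in (a) is $C\rho$.*

For fixed $r$, the oracle can therefore be matched asymptotically if and only if $\ell/\log N\to\infty$ and $k/\log T\to\infty$. The relevant units and periods may form a tiny, unknown part of the panel. The lower bound holds even when $p$ and $q$ are known.

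### 4.2 Factor Models

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Y$, and write $\mathcal R$ for (1.1) with uniform $p$ and $q$.

**Theorem 2.** *(a) With $\mu=\log T$, every $Y$ satisfies*

$$
\|Y-\hat Y^{\rm sp}\|_F^2\le4N+\sum_j\min\{\sigma_j^2,\ 4T+12N\log T\}.
$$

*Consequently, simultaneously for all matrices $L$,*

$$
\mathcal R(\hat Y^{\rm sp})\le\mathcal R(L)+\operatorname{rank}(L)\Big(\frac4N+\frac{12\log T}{T}\Big)+\frac4T. \tag{4.1}
$$

*(b) For $1\le r\le\min(N,T)$, up to universal constants,*

$$
\inf_{\rm rules}\ \sup_Y\Big\{\mathcal R(\hat Y)-\min_{\operatorname{rank}L\le r}\mathcal R(L)\Big\}\asymp\frac rN+\frac{r\log(eT/r)}{T}.
$$

*The rule (3.2) with $\mu=\log(T/r)$ attains this order.*

Part (a) needs no choice of rank. It also places no condition on factor strength, on the singular vectors, or on the residual $Y-L$.

### 4.3 Penalized Weights in Polynomial Time

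The theory of Arkhangelsky et al. [2019] constrains the Euclidean norms of the weights. Under such constraints, unknown assignment can be handled efficiently.

**Theorem 3.** *Let $n=N+T$. There is a rule, using two $n\times n$ matrix exponentials per cell, with the following property. For every $Y$, all probability vectors $p,q$, and every $G\in\mathcal G_r(Y)$ whose weights satisfy $\|\Omega_{i\cdot}\|_2\le a_\omega$ and $\|\Lambda_{t\cdot}\|_2\le a_\lambda$ for all $i,t$,*

$$
\mathcal R_{p,q}(\hat Y)-\mathcal R_{p,q}(G)\le8\sqrt{n\log 2n}\;\|p\|_2\|q\|_2\big(1+2a_\omega\sqrt N+a_\lambda\sqrt T+4\sqrt r\big).
$$

*The rule does not depend on $p,q,r,a_\omega$ or $a_\lambda$.*

In their leading regime, $N\asymp T$ and $a_\omega,a_\lambda=O(N^{-1/2})$. If also $k,\ell\asymp N$ and $r$ is fixed, the bound is $O(\sqrt{\log N/N})$, as in Theorem 1.

### 4.4 Double Robustness

Because these inequalities hold for every panel, they can be integrated under any model.

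**Corollary 4.** *Let $Y$ be random, let $m_{it}=\mathbb E[Y_{it}\mid\mathcal I_{it}]$, and let $p,q$ be nonrandom and satisfy Assumption 2. The rule of Section 3.2 satisfies*

$$
\mathbb E\sum_{i,t}p_iq_t(\hat Y_{it}-m_{it})^2\le\inf_{\Omega,\Lambda,L}\mathbb E\sum_{i,t}p_iq_t(G_{it}-m_{it})^2+C\sqrt\rho,
$$

*where the infimum is over nonrandom parameters in (2.1). If $\operatorname{rank}(m)\le r$ almost surely, then with $\mu=\log T$,*

$$
\frac{\mathbb E\|\hat Y^{\rm sp}-m\|_F^2}{NT}\le\frac{4r}N+\frac{12r\log T+4}{T}.
$$

When $\rho\to0$, the jointly weighted rule is thus consistent for the best predictor if a factor model describes that predictor, or if some unit and time weights do. Either condition is needed only on the synthetic panel.

Dependent errors are covered as well. Suppose $Y$ has mean $L$ of rank at most $r$ and a nonsingular covariance $\Sigma_{\rm unit}\otimes\Sigma_{\rm time}$. The precision matrix of the first $t$ columns is then a Kronecker product. Hence the best linear predictor given $\mathcal I_{it}$ has the form (2.1), with population regression coefficients as weights. If these have $\ell_1$ norm at most one, Theorem 1 matches the error of that predictor up to $C\sqrt\rho$, without stationarity or mixing in either direction.

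## 5 Conclusion

The accuracy of the best SDID weights can be attained without an outcome model and without knowing which synthetic panel matters. Under uniform assignment, a closed-form synthetic control matches the best factor model at the minimax rate.

The results have limits. They concern one treated unit in its first treated period, they average over the assignment, and they do not provide confidence intervals. The constants are not tuned for small panels. We have not shown that the dependence on $r$ in Theorem 1 is sharp, and we do not know whether its rate is attainable in polynomial time for unpenalized weights.

## 6 Appendix

**Notation.** We write $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. Put

$$
H=(1+r)(k\log N+\ell\log T)=\beta^2k\ell .
$$

### 6.1 Proof of Theorem 1(a) and (c)

If $\rho\ge1$, the zero rule has error at most one and both claims hold. Assume $\rho<1$. With $n_0=\min(k,\ell)$, we then have $r\le n_0$ and $1/n_0\le\rho$.

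Every admissible $p$ is a mixture of uniform distributions on $k$-element sets, and similarly for $q$. For fixed $G$, the regret is bilinear in $(p,q)$. It therefore suffices to treat uniform distributions on a rectangle $U\times V$.

**Lemma 5.** *There is a set $\mathcal M\subset[-4,4]^{U\times V}$ with $\log|\mathcal M|\le4r(k\log N+\ell\log T)$ such that every matrix in $[-4,4]^{U\times V}$ of rank at most $r$ is within $5\rho$, entrywise, of a member of $\mathcal M$.*

*Proof.* Among the rows of such a matrix, choose a basis of its row space with maximal volume. By Cramer's rule, the matrix equals $BD'$, where $B$ and $D$ have $r$ columns, $|B_{ij}|\le1$ and $|D_{tj}|\le4$.

Round both factors toward zero to multiples of $n_0^{-2}$, and truncate their product to $[-4,4]$. The error is at most $5r/n_0^2\le5\rho$. There are at most $(9n_0^2)^{r(k+\ell)}$ possible results, and $9n_0^2\le\min(N,T)^4$. ∎

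The next lemma is the specialists bound of Freund, Schapire, Singer, and Warmuth [1997]. Blum and Lykouris [2020] use such bounds for overlapping subgroups.

**Lemma 6.** *In each round, a nonempty subset of a finite set $\mathcal E$ of experts predicts an outcome. Predictions and outcomes lie in $[-1,1]$. Let $\Delta_e$ be the learner's cumulative squared error minus that of expert $e$, over the rounds in which $e$ has predicted. If the learner averages the available predictions with weights proportional to $\exp(\Delta_e/8)$, then $\Delta_e\le8\log|\mathcal E|$ for every $e$.*

*Proof.* For $|y|\le1$, the function $x\mapsto\exp(-(y-x)^2/8)$ is concave on $[-1,1]$. By Jensen's inequality, $\sum_e\exp(\Delta_e/8)$ never increases. It starts at $|\mathcal E|$. ∎

Fix $U,V$ and $G\in\mathcal G_r(Y)$. Obtain $\tilde G$ on $U\times V$ by replacing $M$ in (2.1) with its approximation $\tilde M$ from Lemma 5. Both $|Y_{it}-G_{it}|$ and $|Y_{it}-\tilde G_{it}|$ are at most $8$, so

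$$
\sum_{U\times V}(Y_{it}-\tilde G_{it})^2\le\sum_{U\times V}(Y_{it}-G_{it})^2+80\rho k\ell. \tag{6.1}
$$

Note also that $|f^v_{it}|\le6$, $|\varepsilon_i(\pi;x)|\le8$ and $|Y_{it}-P_{it}(Z)|\le8$. The number of matches is at most $(2N)^k(2T)^\ell|\mathcal M|\le e^{4H}$.

**The fit with no units hidden.** Draw all $a_i$ and $b_t$ independently, with means $\Omega_{i\cdot}$ and $\Lambda_{t\cdot}$, and keep $\tilde M$ fixed. This defines a distribution $\pi^*$ over matches such that

$$
\tilde G_{it}=\Omega_{i\cdot}y_t+\sum_v\pi^*_vf^v_{it}.
$$

Write $\pi^+=\pi(y_t)$. Convexity of the square gives

$$
\tfrac12\varepsilon_{it}^2-\tfrac12(Y_{it}-\tilde G_{it})^2\le\varepsilon_{it}(\Omega_{i\cdot}-A_i')y_t+\varepsilon_{it}\sum_v(\pi^*_v-\pi^+_v)f^v_{it}. \tag{6.2}
$$

For the first term we use the standard bound for exponential weights. With $d$ experts, $\ell$ rounds, learning rate $\beta$ and arbitrary payoffs in an interval of length $b$, the regret is at most $\log d/\beta+\beta b^2\ell/8$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Here $d\le2N$ and $b=16$. For each $i$, the first term therefore sums over $t\in V$ to at most

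$$
\log(2N)/\beta+32\beta\ell\le34\beta\ell .
$$

For the second term, the first-order condition for $\pi^+$ is

$$
\pi_v^+\propto\pi^-_v\exp\Big(\beta\sum_{i\in U}\varepsilon_{it}f^v_{it}\Big).
$$

Hence the sum of the second term over $i\in U$ equals

$$
\beta^{-1}\{\mathrm{KL}(\pi^*\Vert\pi^-)-\mathrm{KL}(\pi^*\Vert\pi^+)-\mathrm{KL}(\pi^+\Vert\pi^-)\}.
$$

The first two divergences telescope over $t$, contributing at most $4H/\beta=4\beta k\ell$. Moving the third to the left side of (6.2) gives

$$
2\sum_{t\in V}J_t(\pi(y_t);y_t)\le\sum_{U\times V}(Y_{it}-\tilde G_{it})^2+76\beta k\ell. \tag{6.3}
$$

**The cost of hiding a fold.** This step uses a stability argument of the type in Bousquet and Elisseeff [2002]. Fix $t\in V$ and set

$$
d_j=1\{j\in U\}+\sum_{i\in U}|(A_i)_j|,\qquad\text{so that}\qquad\sum_{j=1}^Nd_j\le2k.
$$

Suppose $x$ and $\tilde x$ differ only in coordinate $j$, by at most one. Then $\varepsilon(\pi;x)-\varepsilon(\pi;\tilde x)$ does not depend on $\pi$ and has $\ell_1$ norm at most $d_j$. Thus $J_t(\pi;x)-J_t(\pi;\tilde x)$ is affine in $\pi$, with linear coefficients bounded by $6d_j$.

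By Pinsker's inequality, both objectives are $1/\beta$-strongly convex in $\ell_1$. Adding the strong convexity inequalities at their two minimizers gives

$$
\beta^{-1}\|\pi(x)-\pi(\tilde x)\|_1^2\le6d_j\|\pi(x)-\pi(\tilde x)\|_1 .
$$

Since $(A_i)_i=0$, it follows that $|P_{it}(Z\cup\{i\})-P_{it}(Z)|\le36\beta d_i$ for every $Z$. Therefore

$$
\sum_{i\in U}\big(Y_{it}-P_{it}(Z\cup\{i\})\big)^2\le\sum_{i\in U}\big(Y_{it}-P_{it}(Z)\big)^2+1152\beta k. \tag{6.4}
$$

Next, $Y_{it}-P_{it}(Z)=\varepsilon_i(\pi(y_t^Z);y_t^Z)+Y_{it}1\{i\in Z\}$. Using this, then the optimality of $\pi(y_t^Z)$, and then the definition of $d_j$, we get

$$
\begin{aligned}
\sum_{i\in U}\big(Y_{it}-P_{it}(Z)\big)^2&\le2J_t(\pi(y_t^Z);y_t^Z)+16|Z\cap U|\\
&\le2J_t(\pi(y_t);y_t^Z)+16|Z\cap U|\\
&\le2J_t(\pi(y_t);y_t)+16\sum_{j\in Z}d_j+16|Z\cap U| .
\end{aligned} \tag{6.5}
$$

Now let $Z$ contain each unit independently with probability $1/K$. The fold $Z_i$ containing unit $i$ has the same law as $Z\cup\{i\}$, and the learner's state does not depend on the folds. Taking expectations in (6.4) and (6.5) gives

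$$
\mathbb E\sum_{i\in U}\big(Y_{it}-P_{it}(Z_i)\big)^2\le2J_t(\pi(y_t);y_t)+1152\beta k+48k/K. \tag{6.6}
$$

**Aggregation.** There are at most $e^H$ pairs $(U,V)$. Clipping cannot increase an error. By Lemma 6, applied in each fold, aggregation adds at most $8KH\le16\beta k\ell$ to the total error on $U\times V$. Averaging the predictions over the random folds gives an error no larger than the expected error, by Jensen's inequality.

Combining this with (6.1), (6.3) and (6.6), and using $1/K\le\beta$ and $\rho\le\beta$, we obtain

$$
\sum_{U\times V}(Y_{it}-\hat Y_{it})^2\le\sum_{U\times V}(Y_{it}-G_{it})^2+C\beta k\ell .
$$

This proves (a).

For (c), apply Lemma 6 once to all cells, ordered by period and then by unit. Use one expert for each triple $(U,V,\tilde M)$, which predicts $\operatorname{clip}\tilde M_{it}$ on $U\times V$. There are at most $e^{4H}$ experts. With (6.1), the regret is at most $32\rho+80\rho$. ∎

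### 6.2 Proof of Theorem 1(b)

Let $x_0,\dots,x_n$ be independent and uniform on $\{\pm1\}^d$, with $n\ge4$. Form $m=\lfloor\sqrt n\rfloor$ disjoint groups of $m$ vectors from $x_1,\dots,x_n$. In each group choose the vector with the largest inner product with $x_0$, breaking ties by index. Let $\bar x$ be the average of the chosen vectors.

Given $x_0$, the chosen vectors are independent, and by symmetry each has mean $\gamma x_0$. Here $\gamma$ is the expected maximum of $m$ independent averages of $d$ random signs. The standard lower bound for binomial maxima gives

$$
\gamma\ge c\min\{1,\sqrt{\log n/d}\}.
$$

With $\alpha=\min(1,m\gamma/2)$,

$$
\frac1d\mathbb E\|x_0-\alpha\bar x\|_2^2=(1-\alpha\gamma)^2+\frac{\alpha^2(1-\gamma^2)}m\le1-\frac{\alpha\gamma}2. \tag{6.7}
$$

Now let $Y$ have independent random signs as entries. Let $p$ be uniform on any $k$ units $U$, and let $q$ be uniform on the last $\ell$ periods $V$. Every rule has expected error at least one. Put

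$$
\theta_1=\min\{1,\sqrt{\log N/\ell}\},\qquad\theta_2=\min\{1,\sqrt{\log T/k}\}.
$$

Suppose $\theta_1\ge\theta_2$. Set $\Lambda=0$ and $L=0$. For each $i\in U$, choose $\Omega_{i\cdot}$ as in (6.7), using the other rows restricted to $V$, so that $n=N-1$ and $d=\ell$. Since $\theta_1\ge\theta_2\ge N^{-1/2}$, we have $\alpha\ge c$. The oracle's expected error is at most $1-c\theta_1$.

Suppose instead $\theta_2>\theta_1$. Set $\Omega=0$ and $L=0$. At least half of the periods in $V$ exceed $T/2$. For these, choose $\Lambda_{t\cdot}$ as in (6.7), using the first $\lfloor T/2\rfloor$ columns restricted to $U$. For the other periods use zero weights. Since $\theta_2>\theta_1\ge T^{-1/2}$, again $\alpha\ge c$, and the oracle's expected error is at most $1-c\theta_2$.

In both cases the expected regret is at least $c\max(\theta_1,\theta_2)$, so some $Y$ has at least this regret. ∎

### 6.3 Proof of Theorem 2

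Let

$$
h=1-\varphi=\frac1{1+u},\qquad w=h(1-h),\qquad F(z)=\int_{-\infty}^z\varphi .
$$

The key step is a bound for rank-one updates.

**Lemma 7.** *For every symmetric $X$ and every $y$ with $\|y\|_2^2\le N$,*

$$
6N\Big\{\operatorname{tr}F\Big(X+\frac{yy'}{6N}\Big)-\operatorname{tr}F(X)\Big\}\le\|y\|_2^2-\|h(X)y\|_2^2 .
$$

*Proof.* The function $u$ is convex, and $u'=1-e^{-u}\le\min(u,1)\le2u/(1+u)$. Thus for $z<\tilde z$,

$$
0\le h(z)-h(\tilde z)=\{u(\tilde z)-u(z)\}h(z)h(\tilde z)\le2(\tilde z-z)w(\tilde z).
$$

Also $|(\log w)'|=u'|1-u|/\{u(1+u)\}\le1$. The divided differences of $h$ and $w$ therefore satisfy

$$
|h[z,\tilde z]|\le2\{w(z)+w(\tilde z)\},\qquad|w[z,\tilde z]|\le w(z)+w(\tilde z). \tag{6.8}
$$

For $x\in[0,1]$ let $X_x=X+xyy'/(6N)$. Let $z_j$ be its eigenvalues and $\bar y_j$ the coordinates of $y$ in its eigenbasis. For smooth $f$, the Daleckii–Krein formula [Bhatia, 1997] gives

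$$
\frac d{dx}\,y'f(X_x)y=\frac1{6N}\sum_{j,l}f[z_j,z_l]\,\bar y_j^2\bar y_l^2 .
$$

Put $Q(x)=y'h(X_x)y$ and $W(x)=y'w(X_x)y$. By (6.8), $|W'|\le W/3$ and $|Q'|\le2W/3$. Hence $W(x)\le e^{1/3}W(0)$, and

$$
Q(x)\ge Q(0)-\tfrac23e^{1/3}W(0)\ge Q(0)-W(0)=\|h(X)y\|_2^2 .
$$

The left side of the claimed inequality equals $\int_0^1\{\|y\|_2^2-Q(x)\}\,dx$. ∎

**Upper bounds.** Let

$$
X_t=\frac{\sum_{s\le t}y_sy_s'-4tI}{6N}-\mu I,\qquad X_t^-=X_{t-1}-\frac{4}{6N}I,
$$

so that $\Phi_t=\varphi(X_t^-)$. For $|y|\le1$, the map $x\mapsto(y-\operatorname{clip}x)^2$ is $4$-Lipschitz and is at most $(y-x)^2$. Deleting the diagonal of $\Phi_t$ changes the $i$-th prediction by at most $(\Phi_t)_{ii}$. Thus

$$
\sum_i(Y_{it}-\hat Y^{\rm sp}_{it})^2\le\|h(X_t^-)y_t\|_2^2+4\operatorname{tr}\Phi_t .
$$

Since $\varphi$ is increasing, $4\operatorname{tr}\Phi_t\le6N\{\operatorname{tr}F(X_{t-1})-\operatorname{tr}F(X_t^-)\}$. Apply Lemma 7 at $X_t^-$ and sum over $t$ to get

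$$
\|Y-\hat Y^{\rm sp}\|_F^2\le\|Y\|_F^2-6N\{\operatorname{tr}F(X_T)-\operatorname{tr}F(X_0)\}.
$$

Put $z_0=-\mu-4T/(6N)$. The $N$ eigenvalues of $X_T$ are $z_0+\sigma_j^2/(6N)$, with the singular values padded by zeros. Since $\var\varphi(z)\le e^z$, we have $6N\{F(-\mu)-F(z_0)\}\le4Te^{-\mu}$. Consequently

$$
\|Y-\hat Y^{\rm sp}\|_F^2\le4NTe^{-\mu}+\sum_j6N\int_{z_0}^{z_0+\sigma_j^2/(6N)}h(z)\,dz .
$$

Now $h\le1$ everywhere, and $h(z)\le1/(1+z)$ for $z\ge0$. This yields

$$
\|Y-\hat Y^{\rm sp}\|_F^2\le4NTe^{-\mu}+\sum_j\min\Big\{\sigma_j^2,\ 4T+6N\mu+6N\log\Big(1+\frac{\sigma_j^2}{6N}\Big)\Big\}. \tag{6.9}
$$

Taking $\mu=\log T$ and using $\sigma_j^2\le NT$ proves the first claim of (a). Inequality (4.1) follows because $\sum_{j>\operatorname{rank}L}\sigma_j^2\le\|Y-L\|_F^2$.

For the upper bound in (b), take $\mu=\log(T/r)$ in (6.9). By concavity,

$$
\sum_{j\le r}\log\Big(1+\frac{\sigma_j^2}{6N}\Big)\le r\log\Big(1+\frac T{6r}\Big),
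$$

so the total regret is at most $Cr\{T+N\log(eT/r)\}$.

**Lower bounds.** First let $r$ rows of $Y$ consist of independent random signs, and let the other rows be zero. The oracle takes $L=Y$, while every rule has expected total error at least $rT$.

Next, form $r$ blocks of $b=\lfloor T/r\rfloor$ consecutive periods, and set any remaining columns to zero. For each unit and block, independently draw $\theta$ uniformly from $[-1,1]$. Given these draws, let the outcomes be independent signs with the corresponding means. The matrix $L$ of means has rank at most $r$.

For any rule, the expected total regret against $L$ equals $\mathbb E\|\hat Y-L\|_F^2$. After $j$ observations from a block, the expected posterior variance of $\theta$ is $2/\{3(j+2)\}$. The expected regret is therefore at least

$$
Nr\sum_{j=0}^{b-1}\frac2{3(j+2)}\ge cNr\log(eT/r).
$$

Taking the larger of the two lower bounds and dividing by $NT$ proves (b). ∎

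### 6.4 Proof of Theorem 3

The proof combines matrix exponential weights [Hazan, Kale, and Shalev-Shwartz, 2012] with defensive forecasting [Vovk, Takemura, and Shafer, 2005]. Its last step is the argument from balanced residuals to low loss used by Gopalan, Hu, Kim, Reingold, and Wieder [2023].

Define

$$
\Xi^1_{it}=Y_{it}-\hat Y_{it},\qquad\Xi^2_{it}=-\hat Y_{it}\Xi^1_{it},\qquad E_{it}=e_ie_{N+t}'+e_{N+t}e_i',
$$

and let $\eta=\sqrt{\log(2n)/(4n)}\le1/4$. Visit the cells by period and then by unit. For $m=1,2$, let $X^m$ be the sum of $\eta\Xi^m_{js}E_{js}-(\eta\Xi^m_{js}E_{js})^2$ over the cells already visited.

At cell $(i,t)$, compute $\gamma_m=\operatorname{tr}(e^{X^m}E_{it})$. Let $\hat Y_{it}$ be a zero of $x\mapsto\gamma_1-\gamma_2x$ in $[-1,1]$ if one exists. Otherwise let it be the sign of this function on $[-1,1]$. In either case,

$$
(Y_{it}-\hat Y_{it})(\gamma_1-\gamma_2\hat Y_{it})\le0. \tag{6.10}
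$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Also $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Together they show that $\operatorname{tr}e^{X^1}+\operatorname{tr}e^{X^2}$ increases by at most $\eta$ times the left side of (6.10). This sum therefore stays at most $2n$.

Since $|\Xi^m_{it}|\le2$ and $\sum_{i,t}E_{it}^2\preceq nI$, we obtain

$$
\|\Xi^m\|_{op}\le\frac{\log2n}\eta+4\eta n=4\sqrt{n\log2n}.
$$

Write $D_p=\operatorname{diag}(p)$ and $D_q=\operatorname{diag}(q)$. By convexity,

$$
\begin{aligned}
\mathcal R_{p,q}(\hat Y)-\mathcal R_{p,q}(G)&\le2\langle\Xi^1,D_pGD_q\rangle+2p'\Xi^2q\\
&\le8\sqrt{n\log2n}\,\big(\|D_pGD_q\|_*+\|p\|_2\|q\|_2\big).
\end{aligned}
$$

Finally, $G=\Omega\{Y(I-\Lambda)'\}+Y\Lambda'+M$. Apply $\|AB\|_*\le\|A\|_F\|B\|_F$ to the first two terms and the rank bound to the third. This gives

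$$
\|D_pGD_q\|_*\le\|p\|_2\|q\|_2\big(2a_\omega\sqrt N+a_\lambda\sqrt T+4\sqrt r\big).\qquad∎
$$

### 6.5 Proof of Corollary 4

For any bounded function $g$ of $\mathcal I_{it}$,

$$
\mathbb E(Y_{it}-g)^2=\mathbb E(Y_{it}-m_{it})^2+\mathbb E(g-m_{it})^2 .
$$

This applies to $\hat Y_{it}$, and to $G_{it}$ when $\Omega,\Lambda,L$ are nonrandom. Taking expectations in Theorem 1(a) and cancelling the common term proves the first claim. The second follows in the same way from (4.1) with $L=m$. ∎
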